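# A Tight $k^{-1/3}$ Barrier for the Averaged Iterates of the Proximal Primal-Dual Perturbation Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consensus-based primal-dual perturbation (PDP) method of Chang, Nedić and Scaglione solves convex problems with a coupled cost and coupled constraints over a time-varying network. For non-smooth constraints it computes proximal perturbation points, and it returns a running average of its primal iterates. This paper determines how fast such averages can converge, for fixed perturbation parameters and the non-increasing, square-summable step sizes that the method prescribes. Without perturbation, the error after $k$ iterations can be made of order $k^{-1/2}$, up to a logarithm. We show that with proximal perturbation the best exponent is $1/3$. On one fixed problem with four variables per agent, a standard subgradient rule and almost any common starting point, the running average has error $\Omega(k^{-1/3}/\log k)$ for every admissible step size sequence. On a family of piecewise linear problems indexed by the horizon $k$, every convex combination of the iterates is infeasible by $\Omega(k^{-1/3})$. Conversely, for costs that are convex and smooth on the whole space, the unweighted average attains $O(k^{-1/3})$ with step sizes $k^{-2/3}$. Averaging the perturbation points instead restores the exponent $1/2$.

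## I. Introduction

Many resource allocation and regression problems ask a network of agents to minimize a function of their aggregate output, subject to constraints on their aggregate consumption. Chang, Nedić and Scaglione [1] proposed the consensus-based PDP method for such problems. Each agent looks ahead by a fixed step to a *perturbation point*, and then uses that point in a subgradient update with a diminishing step $a_k$. For non-smooth constraints, [1] introduced a proximal look-ahead step and proved that the running average of the primal iterates converges to a solution [1, Theorem 3]. No rate was given.

There is a natural candidate for the missing rate. With $A_k=\sum_{j\le k}a_j$, the usual bound for an averaged primal-dual subgradient method is of order $(1+\sum_{j\le k}a_j^2)/A_k$, which gives $k^{-1/2}$ up to a logarithm. One might expect a proximal step to do no harm. We show that this bound is false for the PDP method, and we find the one that replaces it.

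**Contributions:** We study the proximal variant with fixed perturbation parameters and the step size conditions of [1]. Error means excess cost plus constraint violation.

1. On one explicit problem, the error of the running average is at least of order
$$\frac{1+\sum_{j\le k}a_j^{3/2}}{A_k},$$
up to logarithmic factors, for every admissible step size sequence (Theorem 1). The agents start from almost any common point and use gradients of active affine pieces as subgradients. Hence no admissible schedule beats the exponent $1/3$, and schedules close to $k^{-1/2}$ give only about $1/4$.
2. Other averaging weights do not help. For each large horizon $k$, we give a problem and a starting point for which the whole convex hull of the iterates is infeasible by $\Omega(k^{-1/3})$, for any choice of subgradients (Theorem 2).
3. The first bound is tight up to logarithms and the second up to a constant, on every network allowed in [1] (Theorem 3). Here we require the cost to be convex and smooth on the whole space, whereas [1] requires smoothness only on the local constraint sets.

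The cause is a bias. Near a kink the iterates oscillate with amplitude $a_k$, and this oscillation can exert a force of order $\sqrt{a_k}$ on another coordinate. The multipliers would normally remove the resulting violation. In the PDP method they see only the proximal points, from which the oscillation has been removed.

**Related works:** Perturbation methods for saddle points go back to Kallio and Ruszczyński [2]. Rates for averaged, unperturbed primal-dual subgradient methods were proved in [3], and an $O(k^{-1/2})$ bound on the saddle-point evaluation error over time-varying networks in [4]. Other distributed methods for coupled constraints reach $O(1/k)$ [5]. The lower bounds of [6] concern smooth, strongly convex problems with affine coupling. We know of no earlier lower bound, or tight rate, for the averaged iterates of the PDP method.

The closest phenomenon we know is the $\sqrt a$ bias of non-smooth stochastic approximation with constant step $a$, found by Zhang, Huo, Chen and Xie [7]. There, random noise already produces fluctuations of size $\sqrt a$. Our examples are deterministic, their oscillation has size $a$, and the bias disappears when the perturbation is switched off. Long look-ahead steps with short updates also appear in stochastic extragradient methods [8]. For the extragradient method, the last iterate is slower than the average [9]; here the average itself is slow.

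Several of our tools have precedents. Averaging the look-ahead points is Nemirovski's prescription for the prox-method [10]. The convex hull of the iterates is used as a benchmark in [11], where the projected subgradient method retains the exponent $1/2$. Our upper bound compares the current iterate with past ones, as in [12], and weights the comparisons by a filter, in the spirit of the Zames–Falb multipliers used in [13].

**Synopsis:** Section II recalls the problem and the method. Section III describes the two hard instances. Section IV states and proves the rate results, and Section V concludes. Three lemmas are proved in the appendices.

## II. Problem Formulation and Brief Review

### A. Problem Formulation

Agent $i\in\{1,\dots,N\}$ controls $x_i\in\mathcal X_i\subset\mathbb R^K$. It knows maps $f_i:\mathbb R^K\to\mathbb R^M$ and $g_i:\mathbb R^K\to\mathbb R^P$, and a common function $\mathcal F:\mathbb R^M\to\mathbb R$. With $\mathcal X=\prod_i\mathcal X_i$, the problem is
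$$\min_{x\in\mathcal X}\ F(x)\triangleq\mathcal F\Big(\sum_i f_i(x_i)\Big)\quad\text{s.t.}\quad g(x)\triangleq\sum_i g_i(x_i)\preceq0.\tag{1}$$
Let $\mathcal L(x,\lambda)=F(x)+\lambda^Tg(x)$, let $(x^\star,\lambda^\star)$ be a primal-dual solution, and let $F^\star=F(x^\star)$. Multipliers are kept in $\mathcal D=\{\lambda\succeq0:\|\lambda\|\le D_\lambda\}$, where $D_\lambda\ge\|\lambda^\star\|+\delta$ for some $\delta>0$. We measure accuracy by
$$\operatorname{Err}(x)=(F(x)-F^\star)^++\|g(x)^+\|.\tag{2}$$
Under the assumptions of Section IV-A, this function is convex and Lipschitz on $\mathcal X$. It also controls $|F(x)-F^\star|$, because $F(x)-F^\star\ge-\|\lambda^\star\|\,\|g(x)^+\|$.

### B. The PDP Method with Proximal Perturbation Points

We number the iterates from $1$. Agent $i$ starts from $x_i^1\in\mathcal X_i$, $\lambda_i^1\in\mathcal D$, $y_i^1=f_i(x_i^1)$ and $z_i^1=g_i(x_i^1)$. Given constants $\rho_1,\rho_2>0$ and weight matrices $W(k)$, iteration $k$ first mixes the estimates:
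$$(\tilde y_i^k,\tilde z_i^k,\tilde\lambda_i^k)=\sum_j[W(k)]_{ij}\,(y_j^k,z_j^k,\lambda_j^k).\tag{3}$$
With $\gamma_i^k=\nabla f_i(x_i^k)^T\nabla\mathcal F(N\tilde y_i^k)$, the perturbation points are
$$\begin{aligned}\alpha_i^k&=\arg\min_{\alpha\in\mathcal X_i}\Big\{g_i(\alpha)^T\tilde\lambda_i^k+\tfrac1{2\rho_1}\|\alpha-x_i^k+\rho_1\gamma_i^k\|^2\Big\},\\ \beta_i^k&=\mathcal P_{\mathcal D}(\tilde\lambda_i^k+\rho_2N\tilde z_i^k).\end{aligned}\tag{4}$$
The updates are
$$\begin{aligned}x_i^{k+1}&=\mathcal P_{\mathcal X_i}\big(x_i^k-a_k[\gamma_i^k+\nabla g_i(x_i^k)^T\beta_i^k]\big),\\ \lambda_i^{k+1}&=\mathcal P_{\mathcal D}\big(\tilde\lambda_i^k+a_kg_i(\alpha_i^k)\big),\end{aligned}\tag{5}$$
where $\mathcal P$ denotes projection and the rows of $\nabla g_i$ are subgradients. Finally,
$$y_i^{k+1}=\tilde y_i^k+f_i(x_i^{k+1})-f_i(x_i^k),\qquad z_i^{k+1}=\tilde z_i^k+g_i(x_i^{k+1})-g_i(x_i^k).$$
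The output in [1] is
$$\hat x^k=\frac1{A_k}\sum_{j=1}^ka_jx^j,\qquad A_k=\sum_{j=1}^ka_j,\qquad A_0=0.\tag{6}$$

## III. Proposed Hard Instances

In both instances $\mathcal F(t)=t$, and all agents have the same data, starting point and subgradient rule. Step (3) then changes nothing, whatever the network. Each agent follows the single-agent method with $\rho_2$ replaced by $N\rho_2$, and the error is $N$ times the single-agent error. We therefore describe one agent, with variable $x=(\xi,\eta,s,q)$.

**Example 1 (one problem for all step sizes).** Let
$$h(\xi,\eta)=\max_{\ell\in\{1,2,\dots,\infty\}}h_\ell(\xi,\eta),\qquad h_\ell=\Big(1+\frac1\ell\Big)|\xi|-2^{-\ell}\eta-\ell4^{-\ell},\qquad h_\infty=|\xi|.\tag{7}$$
Replacing $|\xi|$ by $\pm\xi$ writes $h$ as the maximum of a compact family of affine functions, which we call its *pieces*. Thus $h$ is convex and Lipschitz, and $\partial h$ is the convex hull of the gradients of the active pieces. Consider
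$$\min_{x\in[-1,1]^3\times[0,1]}\ s-\eta+q\quad\text{s.t.}\quad h(\xi,\eta)-s\le0,\quad\eta\le0.\tag{8}$$
A Slater point is $(0,-\frac14,\frac12,\frac12)$. Since $h\ge|\xi|$ and $h(0,0)=0$, the unique solution is $x^\star=0$. Since $\partial h(0,0)=[-1,1]\times\{0\}$, stationarity in $s$ and $\eta$ gives the unique multiplier $\lambda^\star=(1,1)$.

Here $\xi$ is the coordinate that oscillates and $\eta$ is the one that becomes biased. The coordinate $q$ records the contribution of the starting point to the average.

**Example 2 (a piecewise linear problem for horizon $n$).** Let
$$\kappa=\tfrac12n^{-1/3},\qquad \nu=(2+2/\rho_1+N\rho_2)^{-1}.$$
On the box $|\xi|\le\kappa^2$, $0\le\eta\le\nu\kappa$, $0\le s\le1$, $|q|\le1$, consider
$$\min\ 3s-\kappa q\quad\text{s.t.}\quad(|\xi|-\kappa\eta)^+-s\le0,\quad\eta-s\le0,\quad\kappa q-s\le0.\tag{9}$$
The optimal value is $0$, the vector $(0,0,1)$ is a dual solution, and we take $D_\lambda=4$. The interior point $(0,\nu\kappa/2,\frac12,0)$ has slack at least $\frac14$ in every constraint. The diameter and the Lipschitz constants are bounded independently of $n$.

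While the steps are large, the oscillation of $\xi$ keeps the second constraint violated. Once they are small, too little total step length remains to average out a slow rotation of $q$ and the third multiplier.

## IV. Convergence Rate Analysis

### A. Assumptions

**Assumption 1.** The sets $\mathcal X_i$ are compact and convex, the components of each $g_i$ are convex on $\mathbb R^K$, and the Slater condition holds. Each $f_i$ is continuously differentiable, and $\nabla\mathcal F$ is bounded and Lipschitz. The function $F$ is convex with a $G$-Lipschitz gradient on $\mathbb R^{NK}$, and $\rho_1G\le1$.

**Assumption 2.** The matrices $W(k)$ are doubly stochastic. Their diagonal entries and their nonzero entries are bounded below by a positive constant. For some $Q$, the union of their graphs over any $Q$ consecutive iterations is strongly connected.

**Assumption 3.** The steps $a_k>0$ are non-increasing, with $\sum_ka_k=\infty$ and $\sum_ka_k^2<\infty$.

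These are the hypotheses of [1, Theorem 3], except that $\nabla F$ is Lipschitz on the whole space instead of on $\mathcal X$. Both examples have linear costs, so they satisfy Assumption 1 for every $\rho_1>0$.

### B. Main Rate Results

**Theorem 1.** *Run (3)–(5) on Example 1 with any $\rho_1,\rho_2>0$, any steps satisfying Assumption 3, and any common starting point with $q^1>0$. Let the subgradient of $h$ used in (5) be the gradient of an active piece. Then there is $c>0$ such that, for all $k\ge1$,*
$$\operatorname{Err}(\hat x^k)\ge\frac c{A_k}\Big(1+\sum_{j=1}^k\frac{a_j^{3/2}}{\log^{3/2}(2+1/a_j)}\Big)\quad\text{and}\quad\operatorname{Err}(\hat x^k)\ge\frac{c}{k^{1/3}\log(k+1)}.\tag{10}$$

The next result removes the logarithm. It allows steps tuned to the horizon and averaging weights chosen in hindsight.

**Theorem 2.** *Fix $N$ and $\rho_1,\rho_2,B>0$. There is $n_0$ with the following property. For every $n\ge n_0$ and all $a_1\ge\dots\ge a_n>0$ with $\sum_{k\le n}a_k^2\le B$, Example 2 has a starting point from which, for any choice of subgradients common to the agents,*
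$$\|g(x)^+\|\ge\frac{\nu}{10}\,n^{-1/3}\qquad\text{for all }x\in\operatorname{conv}\{x^1,\dots,x^n\}.$$

**Theorem 3.** *Under Assumptions 1–3 there is $C$ such that the following hold for all $k$, all starting points and all choices of subgradients.*

*(a) The running average satisfies*
$$\operatorname{Err}(\hat x^k)\le\frac C{A_k}\Big(\sqrt{\log(2+A_k)}+\sum_{j=1}^ka_j^{3/2}\Big).\tag{11}$$

*(b) If $a_j=aj^{-2/3}$ with $a>0$, then $\operatorname{Err}\big(\frac1k\sum_{j\le k}x^j\big)\le Ck^{-1/3}$.*

*(c) The perturbation points $\alpha^j=(\alpha_1^j,\dots,\alpha_N^j)$ satisfy $\operatorname{Err}\big(\frac1{A_k}\sum_{j\le k}a_j\alpha^j\big)\le C/A_k$.*

The constant $C$ depends on $N$, $\rho_1$, $\rho_2$, the steps and the constants in Assumption 2. It depends on the problem only through $D_\lambda$, $\delta$, and bounds on the sizes and Lipschitz constants of the data. It is therefore uniform over Example 2, so Theorem 2 and Theorem 3(b) match.

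For $a_k=k^{-t}$ with $\frac12<t<1$, the bounds (10) and (11) show that the worst-case exponent of $\hat x^k$ is exactly
$$\min\{t/2,\ 1-t\}.$$
In contrast, part (c) gives $O(k^{-1/2}\log k)$ for $a_k=k^{-1/2}/\log(k+1)$, with no extra communication.

Below, $c$ and $C$ denote positive constants that do not depend on the iteration indices and may change from line to line.

### C. Proof of Theorem 1

We begin with two lemmas that hold under Assumptions 1–3 and are used again for Theorem 3.

Let $\hat\lambda^k=\frac1N\sum_i\lambda_i^k$, and define the centralized perturbation points
$$\begin{aligned}\hat\alpha^k&=\arg\min_{\alpha\in\mathcal X}\Big\{g(\alpha)^T\hat\lambda^k+\tfrac1{2\rho_1}\|\alpha-x^k+\rho_1\nabla F(x^k)\|^2\Big\},\\ \hat\beta^k&=\mathcal P_{\mathcal D}(\hat\lambda^k+\rho_2g(x^k)).\end{aligned}$$
Primal-dual pairs, and their two blocks, carry the inner product $\langle(x,\lambda),(x',\lambda')\rangle=x^Tx'+N\lambda^T\lambda'$ and its norm. Put $R=\operatorname{diag}(\rho_1I,N\rho_2I)$ and
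$$u_k=(x^k,\hat\lambda^k),\qquad w_k=(\hat\alpha^k,\hat\beta^k),\qquad V_k=\frac{u_{k+1}-u_k}{a_k},\qquad e_k=R^{-1}(w_k-u_k),$$
$$v_k=e_k+\big(\nabla F(x^k)-\nabla F(\hat\alpha^k),\,0\big),\qquad E_k=\mathcal L(x^k,\hat\beta^k)-\mathcal L(\hat\alpha^k,\hat\lambda^k).$$
All these sequences are bounded. Superscripts $x$ and $\lambda$ denote blocks.

**Lemma 1.** *There is $\vartheta\in(0,1)$ such that the following holds with $b_1=a_1$ and $b_{k+1}=\vartheta b_k+(1-\vartheta)a_k$. The sequence $b_k$ is non-increasing, $b_k\ge a_k$, $\sum_k b_k^2<\infty$, and $\|\alpha^k-\hat\alpha^k\|\le Cb_k$. For all $(x,\lambda)\in\mathcal X\times\mathcal D$,*
$$\mathcal L(x^k,\hat\beta^k)-\mathcal L(x,\hat\beta^k)\le\langle V_k^x,x-x^k\rangle+Cb_k,\tag{12a}$$
$$\mathcal L(\hat\alpha^k,\lambda)-\mathcal L(\hat\alpha^k,\hat\lambda^k)\le\langle V_k^\lambda,\lambda-\hat\lambda^k\rangle+Cb_k,\tag{12b}$$
$$\mathcal L(\hat\alpha^k,\hat\lambda^k)-\mathcal L(x,\hat\lambda^k)\le\langle v_k^x,x-\hat\alpha^k\rangle,\tag{12c}$$
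$$\mathcal L(x^k,\lambda)-\mathcal L(x^k,\hat\beta^k)\le\langle v_k^\lambda,\lambda-\hat\beta^k\rangle.\tag{12d}$$
*Moreover,*
$$E_k\ge\tfrac12\langle Rv_k,v_k\rangle+\tfrac12\langle Re_k,e_k\rangle.\tag{13}$$

The proof is in Appendix A. Define the antisymmetric function $\Phi((x,\lambda),(x',\lambda'))=\mathcal L(x,\lambda')-\mathcal L(x',\lambda)$. Adding (12a) to (12b), and (12c) to (12d), gives for all $u\in\mathcal X\times\mathcal D$
$$E_k+\Phi(w_k,u)\le\langle V_k,u-u_k\rangle+Cb_k,\tag{14}$$
$$\Phi(u_k,u)-E_k\le\langle v_k,u-w_k\rangle.\tag{15}$$

**Lemma 2.** *We have $\sum_ka_kE_k<\infty$. With $A_{m,k}=\sum_{j=m}^ka_j$,*
$$A_{m,k}\operatorname{Err}\Big(\frac1{A_{m,k}}\sum_{j=m}^ka_j\hat\alpha^j\Big)\le C\qquad(1\le m\le k).\tag{16}$$
*If the primal and dual solutions are unique, then $u_k\to(x^\star,\lambda^\star)$.*

The proof is in Appendix B. We now turn to Example 1. By Section III we may take $N=1$, and subscripts on $\lambda$ and $\beta$ will denote components.

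*Step 1: The recursion near the solution.* By Lemma 2, $x^k\to0$ and $\lambda^k\to(1,1)$. By continuity of (4), $\alpha^k\to0$ and $\beta^k\to(1,1)$. For large $k$, therefore, the bounds on $\xi,\eta$ and the projections onto $\mathcal D$ are inactive, and $\lambda_1^k,\beta_1^k\in[\frac12,2]$.

Let $(\sigma_k,-\tau_k)$ be the subgradient of $h$ used in (5), so that $|\sigma_k|\ge1$ and $\tau_k\ge0$. Put $\mu^k=\lambda_2^k-1$, $\zeta^k=(\eta^k,\mu^k)$ and $\varphi_k=\beta_1^k\tau_k$. Then
$$|\xi^{k+1}-\xi^k|\ge a_k/2,\qquad\eta^{k+1}=\eta^k+a_k(\varphi_k-\mu^k-\rho_2\eta^k).\tag{17}$$

The first two coordinates $(\xi',\eta')$ of $\alpha^k$ satisfy
$$\xi'=\xi^k-\rho_1\lambda_1^k\sigma',\qquad\eta'=\eta^k-\rho_1\mu^k+\rho_1\varphi_k',\qquad\varphi'_k=\lambda_1^k\tau',$$
for some $(\sigma',-\tau')\in\partial h(\xi',\eta')$. If $\xi'\ne0$, then $\sigma'$ has the sign of $\xi'$ and $|\sigma'|\ge1$, which forces $|\xi^k|\ge\rho_1/2$. Hence $\xi'=0$ for large $k$.

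A finite index $\ell$ can be active at $(0,\eta')$ only if $\ell2^{-\ell}\le|\eta'|$. In that case $2^{-\ell}\le|\eta'|/\ell$ and $\ell\ge\log_2(1/|\eta'|)$. Thus $0\le\varphi_k'\le o(1)|\eta'|$, and the equation for $\eta'$ gives $\varphi_k'\le o(1)\|\zeta^k\|$. Since $\mu^{k+1}=\mu^k+a_k\eta'$, we obtain
$$\zeta^{k+1}=\zeta^k+a_k\begin{pmatrix}-\rho_2&-1\\1&-\rho_1\end{pmatrix}\zeta^k+a_k\begin{pmatrix}\varphi_k\\\rho_1\varphi_k'\end{pmatrix}.\tag{18}$$

*Step 2: The force $\varphi_k$ produces a bias.* Let $\rho=\min\{\rho_1,\rho_2\}$. The matrix in (18) has symmetric part at most $-\rho I$. So there is $k_1$ such that, for $k\ge k_1$, Step 1 applies and
$$\varphi_k'\le\tfrac\rho4\|\zeta^k\|,\qquad\|\zeta^{k+1}\|\le(1-\tfrac\rho2a_k)\|\zeta^k\|+a_k\varphi_k.$$
In the rest of this step, sums run over $k_1\le j\le k$. Summing these inequalities yields
$$\sum a_j\|\zeta^j\|\le C+\frac2\rho\sum a_j\varphi_j,\qquad\sum a_j\varphi_j'\le C+\frac12\sum a_j\varphi_j.\tag{19}$$
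By (18), the bounded sequence $\rho_1\eta^j-\mu^j$ has increments
$$a_j\big[\rho_1(\varphi_j-\varphi_j')-(1+\rho_1\rho_2)\eta^j\big].$$
The second inequality in (19) therefore gives $\sum a_j\eta^j\ge c\sum a_j\varphi_j-C$. Using the first inequality and $\varphi_j\ge\tau_j/2$, we conclude that
$$\sum a_j\eta^j\ge c\sum a_j(\tau_j+|\eta^j|)-C.\tag{20}$$

*Step 3: The oscillation produces the force.* Define the increasing function $\theta(t)=\sqrt t/\log^{3/2}(2+1/t)$, with $\theta(0)=0$. We claim that $\tau_j+|\eta^j|\ge c\,\theta(|\xi^j|)$ for large $j$.

Suppose $\xi^j\ne0$, and let $m$ be the least positive integer with $m(m+1)^24^{-m}<|\xi^j|$. Minimality gives $m\le C\log(2+1/|\xi^j|)$ and $4m^34^{-m}\ge|\xi^j|$. Hence $2^{-m}\ge c\,\theta(|\xi^j|)$.

If $\tau_j$ and $|\eta^j|$ were both smaller than $2^{-m}$, some index $\ell>m$ would be active. The inequality $h_\ell\ge h_m$ would then give
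$$\frac{|\xi^j|}{m(m+1)}\le2^{-m}|\eta^j|+m4^{-m}\le(m+1)4^{-m},$$
contrary to the choice of $m$. This proves the claim.

By (17), one of $|\xi^j|$ and $|\xi^{j+1}|$ is at least $a_j/4$. The steps are non-increasing and $\theta(t/4)\ge c\,\theta(t)$. So the terms $j$ and $j+1$ on the right of (20) add up to at least $c\,a_{j+1}\theta(a_{j+1})$ for large $j$. Since $\eta\le0$ is one of the constraints,
$$A_k\operatorname{Err}(\hat x^k)\ge\sum_{j=1}^ka_j\eta^j\ge c\sum_{j=1}^ka_j\theta(a_j)-C\qquad(k\ge1).\tag{21}$$

*Step 4: Conclusion.* The cost and the two constraint functions in (8) add up to $q+h\ge q$. Hence $\sqrt2\operatorname{Err}(x)\ge q$, and
$$A_k\operatorname{Err}(\hat x^k)\ge a_1q^1/\sqrt2>0.$$
A convex combination of this inequality and (21), with a small enough weight on (21), proves the first bound in (10).

The steps with $a_j\ge A_k/(2k)$ account for at least half of $A_k$. Therefore
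$$\operatorname{Err}(\hat x^k)\ge c\Big(\frac1{A_k}+\theta\Big(\frac{A_k}{2k}\Big)\Big).$$
The second bound in (10) follows from the first term if $A_k\le k^{1/3}\log(k+1)$, and from the second term otherwise. ∎

### D. Proof of Theorem 2

Again take $N=1$. Throughout, "large $n$" depends only on $\rho_1,\rho_2,B$. Let $m$ be the first index with $a_m<2\kappa^2$, or $m=n$ if there is none. Write $\zeta^k=q^k+\mathrm i(\lambda_3^k-1)\in\mathbb C$, and start from
$$\xi^1=\kappa^2,\quad\eta^1=\nu\kappa,\quad s^1=0,\quad\lambda_1^1=1,\quad\lambda_2^1=\frac{2\nu\kappa}{\rho_1},\quad\zeta^1=\tfrac12\exp(-\mathrm i\kappa A_{m-1}).$$

*Step 1: An invariant.* Let $C_0=\rho_1+\rho_2+\sqrt B$. We show by induction that, for $k\le n$,
$$s^k=0,\qquad(\lambda_1^k,\lambda_2^k)=(\lambda_1^1,\lambda_2^1),\qquad|\zeta^k-\exp(\mathrm i\kappa A_{k-1})\zeta^1|\le C_0\kappa^2A_{k-1}.\tag{22}$$
Since $A_n\le\sqrt{Bn}$, the last bound is at most $0.01$ for large $n$.

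Assume (22) at time $k$, so that $|\zeta^k|\le0.51$. For large $n$, both $\lambda^k$ and $\lambda^k+\rho_2g(x^k)$ are nonnegative with entries summing to less than $3$. Hence $\beta^k=\lambda^k+\rho_2g(x^k)$, and the $s$-coordinates of $\alpha^k$ and $x^{k+1}$ are zero.

For large $n$ we also have $\kappa^2\le\min\{\nu,\rho_1\}$. Every $(\xi',\eta')$ in the box then satisfies
$$(|\xi'|-\kappa\eta')^++\lambda_2^k\eta'\ \ge\ \frac{|\xi^k|}{\rho_1}(|\xi'|-\kappa\eta')+\frac{2\nu\kappa}{\rho_1}\eta'\ \ge\ \frac{\xi^k\xi'+\eta^k\eta'}{\rho_1}.$$
So $(0,0)$ minimizes the $(\xi,\eta)$-part of the proximal problem (4). The first two constraint functions therefore vanish at $\alpha^k$.

The steps that determine the $q$-coordinate of $\alpha^k$, $q^{k+1}$ and $\lambda_3^{k+1}$ have size $O(\kappa)$. For large $n$, no projection acts on them or on $\lambda^{k+1}$. Thus $\lambda_1,\lambda_2$ are unchanged, and
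$$\zeta^{k+1}=(1+\mathrm i\kappa a_k)\zeta^k-\kappa^2a_k\big(\rho_2\operatorname{Re}\zeta^k+\mathrm i\rho_1\operatorname{Im}\zeta^k\big).$$
It follows that $|\zeta^{k+1}-\exp(\mathrm i\kappa a_k)\zeta^k|\le C_0\kappa^2a_k$, which completes the induction.

*Step 2: Large steps.* Suppose $k<m$, $|\xi^k|=\kappa^2$ and $\eta^k=\nu\kappa$. Then $|\xi^k|-\kappa\eta^k>0$, so the first constraint is differentiable at $x^k$. Its gradient in $(\xi,\eta)$ is $(\operatorname{sign}\xi^k,-\kappa)$. Moreover,
$$\beta_1^k\ge1,\qquad \beta_2^k=\nu\kappa(2/\rho_1+\rho_2)\le\kappa.$$
Since $a_k\ge2\kappa^2$, the update sends $\xi$ to the opposite end of its interval. It adds $a_k(\kappa\beta_1^k-\beta_2^k)\ge0$ to $\eta$ before projection, so $\eta$ stays at its upper bound. Hence $\eta^k=\nu\kappa$ for all $k\le m$.

*Step 3: Small steps.* For $m\le k\le n$ we have $0\le\kappa(A_{k-1}-A_{m-1})\le2\kappa^3n=\frac14$. By (22),
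$$q^k\ge\tfrac12\cos\tfrac14-0.01>0.45.$$

*Step 4: Conclusion.* Take a convex combination of $x^1,\dots,x^n$ with total weight $t$ on the indices $k\le m$. It has $s=0$. If $t\ge\frac15$, then $\eta\ge\nu\kappa/5$, because all $\eta^k$ are nonnegative. If $t<\frac15$, then $q\ge0.45(1-t)-t\ge0.16$, so $\kappa q\ge\nu\kappa/5$. In both cases a constraint is violated by at least $\nu\kappa/5=\nu n^{-1/3}/10$. ∎

### E. Proof of Theorem 3

Part (c) follows from (16) and $\sum_ja_j\|\alpha^j-\hat\alpha^j\|\le C\sum_jb_j^2<\infty$.

For parts (a) and (b), we must bound $\sum_ja_j(\hat\alpha^j-x^j)=\rho_1\sum_ja_je_j^x$. Lemma 2, (13) and the Cauchy–Schwarz inequality bound this sum by $C\sqrt{A_k}$, which yields at best the exponent $1/4$. To do better, we show that $e_k$ is close to a smoothed velocity of the iterates, whose sum telescopes.

Let $H=\rho_1+N\rho_2$, and fix $k_0$ with $a_{k_0}\le H$. For any sequence $\phi_k$, define its filtered version by
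$$\bar\phi_{k_0}=\phi_{k_0},\qquad\bar\phi_{k+1}=\bar\phi_k+\frac{a_k}H(\phi_k-\bar\phi_k).\tag{23}$$
Put $U_k=(u_k-\bar u_k)/H$ and $\varepsilon_k=\bar b_k$. Then $a_kU_k=\bar u_{k+1}-\bar u_k$. The sequence $\varepsilon_k$ is non-increasing, and $\varepsilon_k\ge b_k$.

**Lemma 3.** *There is a real sequence $\Psi_k$ with $\sum_{k\ge k_0}a_k|\Psi_k|<\infty$ such that*
$$a_k\|e_k-U_k\|^2\le\Psi_{k+1}-\Psi_k+Ca_k\varepsilon_k\qquad(k\ge k_0).\tag{24}$$

The proof is in Appendix C.

*Step 1: The error sequence.* Concavity of the square root, $b_j\le\varepsilon_j$, and convexity of $t^{3/2}$ give
$$\sqrt{\varepsilon_{j+1}}\le\sqrt{\varepsilon_j}+\frac{a_j}{2H}\big(\sqrt{b_j}-\sqrt{\varepsilon_j}\big),\qquad b_{j+1}^{3/2}\le\vartheta b_j^{3/2}+(1-\vartheta)a_j^{3/2}.$$
Summing over any interval $I$ of indices $j\ge k_0$, and using $a_j\le b_j$, we get
$$\sum_{j\in I}a_j\sqrt{\varepsilon_j}\le C+\sum_{j\in I}a_j^{3/2}.\tag{25}$$

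*Step 2: One dyadic block.* Let $I_\ell=\{j:2^\ell\le A_j<2^{\ell+1}\}$, and suppose that $T=2^\ell\ge8A_{k_0}$. The steps in $I_\ell$ sum to at most $2T$, and those in $I_{\ell-2}$ sum to at least $T/8$.

Let $\psi:\mathbb R\to[0,1]$ be $(2/T)$-Lipschitz, equal to $1$ on $[T,2T]$, and zero outside $(T/2,4T)$. Multiply (24) at index $j$ by $\psi(A_j)$ and sum by parts. This gives
$$\sum_{j\in I_\ell}a_j\|e_j-U_j\|^2\le\frac{2\omega_\ell}T+CT\max_{j:\,A_j\ge T/2}\varepsilon_j,\qquad\omega_\ell=\sum_{j:\,T/2<A_j<8T}a_j|\Psi_j|.$$
By the Cauchy–Schwarz inequality and the monotonicity of $\varepsilon_j$,
$$\sum_{j\in I_\ell}a_j\|e_j-U_j\|\le C\sqrt{\omega_\ell}+C\sum_{j\in I_{\ell-2}}a_j\sqrt{\varepsilon_j}.\tag{26}$$
Each index contributes to at most four of the $\omega_\ell$, so $\sum_\ell\omega_\ell<\infty$.

*Step 3: Tail averages.* Let $x^{m,k}=A_{m,k}^{-1}\sum_{j=m}^ka_jx^j$. The partial sums of $a_jU_j$ are bounded. Hence (16) and the Lipschitz continuity of $\operatorname{Err}$ give
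$$A_{m,k}\operatorname{Err}(x^{m,k})\le C+C\sum_{j=\max\{m,k_0\}}^ka_j\|e_j-U_j\|.$$
At most $2+\log_2(A_k/A_m)$ blocks meet $[m,k]$, and those with $2^\ell<8A_{k_0}$ contribute a constant in total. Apply (26) to the others. Then use the Cauchy–Schwarz inequality on $\sum\sqrt{\omega_\ell}$ and (25) on the remaining terms:
$$A_{m,k}\operatorname{Err}(x^{m,k})\le C\Big(\sqrt{1+\log(A_k/A_m)}+\sum_{j\le k:\ A_j\ge A_m/8}a_j^{3/2}\Big).\tag{27}$$
The case $m=1$ is part (a).

*Step 4: The unweighted average.* If $a_j=aj^{-2/3}$, then $aj^{1/3}\le A_j\le3aj^{1/3}$. The right side of (27) is therefore at most $C(1+\log(k/m))$.

Put $t_1=1/a_1$ and $t_m=1/a_m-1/a_{m-1}$ for $m\ge2$, so that $0\le t_m\le m^{-1/3}/a$. Then
$$\sum_{j=1}^kx^j=\sum_{m=1}^kt_mA_{m,k}\,x^{m,k},\qquad\sum_{m=1}^kt_mA_{m,k}=k.$$
By convexity of $\operatorname{Err}$,
$$\operatorname{Err}\Big(\frac1k\sum_{j=1}^kx^j\Big)\le\frac Ck\sum_{m=1}^km^{-1/3}\Big(1+\log\frac km\Big)\le Ck^{-1/3}.$$
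This is part (b). ∎

*Remark.* If (4) is replaced by $\alpha_i^k=x_i^k$ and $\beta_i^k=\tilde\lambda_i^k$, the proofs of (14) and (16) apply with $w_k=u_k$ and $E_k=0$. The unperturbed method thus has $\operatorname{Err}(\hat x^k)\le C/A_k$ on the same problems, in line with [3], [4]. The loss in Theorems 1 and 2 is due to the perturbation.

## V. Conclusions

With fixed perturbation parameters and the step sizes of [1], the best worst-case rate for averages of the primal iterates of the proximal PDP method is $\Theta(k^{-1/3})$ on problems satisfying Assumption 1. For the running average of [1], the term $\sum a_j^2$ in the classical bound becomes $\sum a_j^{3/2}$, up to logarithms. An implementation can recover the exponent $1/2$ by averaging the perturbation points, which the agents already compute.

We have not determined the exact logarithmic factor between (10) and (11). Our lower bounds also do not apply to the variant of [1] for smooth constraints, which uses gradient perturbation points.

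## Appendix A: Proof of Lemma 1

We use the following fact [14, Proposition 1]. Under Assumption 2, there are $C$ and $\vartheta\in(0,1)$ such that every entry of $W(k)\cdots W(j)$ is within $C\vartheta^{k-j}$ of $1/N$, for all $k\ge j$.

Induction gives $b_k\ge a_k$, and hence $b_{k+1}\le b_k$. Square summability follows from $b_{k+1}^2\le\vartheta b_k^2+(1-\vartheta)a_k^2$.

Each of $\lambda_i,y_i,z_i$ is updated by mixing and then adding a term of size $O(a_k)$. Its distance from the network average at time $k$, before or after mixing, is therefore
$$O\Big(\vartheta^k+\sum_{j<k}\vartheta^{k-j}a_j\Big)=O(b_k).$$
Double stochasticity gives $\sum_iy_i^k=\sum_if_i(x_i^k)$ and $\sum_iz_i^k=g(x^k)$. Hence $\gamma_i^k=\nabla_{x_i}F(x^k)+O(b_k)$ and $\beta_i^k=\hat\beta^k+O(b_k)$. The objectives defining $\alpha_i^k$ and $\hat\alpha_i^k$ are $\rho_1^{-1}$-strongly convex and differ by an $O(b_k)$-Lipschitz function. So $\alpha_i^k=\hat\alpha_i^k+O(b_k)$; compare [1, Lemma 3].

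The projections in (5) give
$$\Big(\frac{x_i^{k+1}-x_i^k}{a_k}+\gamma_i^k+\nabla g_i(x_i^k)^T\beta_i^k\Big)^T(x_i-x_i^{k+1})\ge0,$$
$$\Big(\frac{\lambda_i^{k+1}-\tilde\lambda_i^k}{a_k}-g_i(\alpha_i^k)\Big)^T(\lambda-\lambda_i^{k+1})\ge0.$$
All factors are bounded. At a cost $O(b_k)$, we may replace $x_i^{k+1},\lambda_i^{k+1}$ by $x_i^k,\hat\lambda^k$ in the right-hand factors. At the same cost, we may replace $\gamma_i^k,\beta_i^k,\alpha_i^k$ by their centralized versions. Summing the first inequality over $i$ and using convexity gives (12a). Summing the second and using $\sum_i\tilde\lambda_i^k=N\hat\lambda^k$ gives (12b).

The optimality condition for $\hat\beta^k$ is (12d). Taking $\lambda=\hat\lambda^k$ there gives
$$\mathcal L(x^k,\hat\beta^k)-\mathcal L(x^k,\hat\lambda^k)\ge N\rho_2\langle e_k^\lambda,e_k^\lambda\rangle.\tag{A.1}$$

The optimality condition for $\hat\alpha^k$ is
$$(g(\hat\alpha^k)-g(x))^T\hat\lambda^k\le\langle e_k^x+\nabla F(x^k),x-\hat\alpha^k\rangle.$$
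Since $F$ is convex and $\nabla F$ is $\rho_1^{-1}$-Lipschitz on the whole space, [15, Theorem 2.1.5] gives
$$F(\hat\alpha^k)-F(x)\le-\langle\nabla F(\hat\alpha^k),x-\hat\alpha^k\rangle-\tfrac{\rho_1}2\|\nabla F(x)-\nabla F(\hat\alpha^k)\|^2.$$
Adding these two inequalities and dropping the last term gives (12c). Keeping that term and taking $x=x^k$ gives
$$\mathcal L(x^k,\hat\lambda^k)-\mathcal L(\hat\alpha^k,\hat\lambda^k)\ge\rho_1\langle v_k^x,e_k^x\rangle+\tfrac{\rho_1}2\|v_k^x-e_k^x\|^2=\tfrac{\rho_1}2\big(\|v_k^x\|^2+\|e_k^x\|^2\big).$$
Together with (A.1) and $v_k^\lambda=e_k^\lambda$, this proves (13). ∎

## Appendix B: Proof of Lemma 2

We first note that, for $x\in\mathcal X$ and $t\ge0$,
$$\mathcal L(x,\lambda)\le F^\star+t\ \ \text{for all }\lambda\in\mathcal D\quad\Longrightarrow\quad\operatorname{Err}(x)\le(1+1/\delta)t.\tag{A.2}$$
Indeed, $\lambda=0$ bounds the excess cost. If $g(x)^+\neq0$, take $\lambda=\lambda^\star+\delta g(x)^+/\|g(x)^+\|$ and use $\mathcal L(x,\lambda^\star)\ge F^\star$.

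By (14), for every $u\in\mathcal X\times\mathcal D$,
$$\|u_{k+1}-u\|^2\le\|u_k-u\|^2-2a_k\big(E_k+\Phi(w_k,u)\big)+Cb_k^2.\tag{A.3}$$
For $u^\star=(x^\star,\lambda^\star)$ we have $\Phi(w_k,u^\star)\ge0$, and $E_k\ge0$ by (13). Hence $\sum_ka_kE_k<\infty$ and $\|u_k-u^\star\|$ converges.

For $u=(x^\star,\lambda)$ we have $\Phi(w_j,u)\ge\mathcal L(\hat\alpha^j,\lambda)-F^\star$. Summing (A.3) from $m$ to $k$, and using convexity and (A.2), gives (16).

Finally, since $\sum_ka_k=\infty$, there is a subsequence along which $E_k\to0$ and $u_k\to(x^\infty,\lambda^\infty)$. By (13) and (15),
$$\mathcal L(x^\infty,\lambda)\le\mathcal L(x,\lambda^\infty)\qquad\text{for all }(x,\lambda)\in\mathcal X\times\mathcal D.$$
Taking $x=x^\star$ and using (A.2) shows that $x^\infty$ is optimal. Taking $\lambda=\lambda^\star$ shows that $\lambda^\infty$ is dual optimal. Under uniqueness, the convergent sequence $\|u_k-u^\star\|$ therefore has limit zero. ∎

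## Appendix C: Proof of Lemma 3

All indices are at least $k_0$, and we omit the index $k$ where possible. Write $D\phi_k=(\phi_{k+1}-\phi_k)/a_k$. Call a real sequence *integrable* if $\sum_ka_k|\phi_k|<\infty$.

By (23), $\bar\phi_k=\sum_{j\le k}\pi_{kj}\phi_j$ for probability weights $\pi_{kj}$. The next weights are obtained by multiplying these by $1-a_k/H$ and adding mass $a_k/H$ at $j=k$. Also,
$$H\,D\bar\phi=\phi-\bar\phi.\tag{A.4}$$
Summing (A.4) for nonnegative sequences shows that filtering preserves integrability.

Put $\tilde v=v-\bar v$ and $\tilde e=e-\bar e$. By Lemmas 1 and 2 and Jensen's inequality, the sequences $b,\varepsilon,E,\bar E$ and the squared norms of $v,\bar v,\tilde v,e,\bar e,\tilde e$ are integrable. Moreover,
$$H\,D\bar v=\tilde v,\qquad H\,D\bar e=\tilde e,\qquad H\,DU=V-U.\tag{A.5}$$
Thus $U$ obeys the same recursion as $\bar V$, but starts from zero. Since $\varepsilon_k\ge b_{k_0}\prod_{j=k_0}^{k-1}(1-a_j/H)$, it follows that
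$$\bar V=U+O(\varepsilon).\tag{A.6}$$

*Step 1: $\|U\|^2$ is integrable.* Add (14) at time $k$ with $u=u_j$ to (15) at time $j$ with $u=w_k$. The terms in $\Phi$ cancel. With (13) and Young's inequality, we get
$$\begin{aligned}\langle V_k,u_k-u_j\rangle&\le E_j+\langle v_j,\ u_k-u_j+R(e_k-e_j)\rangle+Cb_k\\&\le\frac{\|u_k-u_j\|^2}{4H}+C(E_j+E_k+b_k).\end{aligned}$$
Let $S_k=\sum_j\pi_{kj}\|u_k-u_j\|^2$. Averaging over $j$ gives $H\langle V,U\rangle\le S/(4H)+C(E+\bar E+b)$. The recursion for the weights gives
$$DS=-\frac SH+2H\langle V,U\rangle+O(a)\le-\frac S{2H}+C(E+\bar E+b).$$
Since $S\ge0$, it is integrable. So is $\|U\|^2\le S/H^2$.

*Step 2: Comparison with half-perturbed past points.* Let $u_j'=(\hat\alpha^j,\hat\lambda^j)$ and $u_j''=(x^j,\hat\beta^j)$. Adding (12b) to (12c), and (12a) to (12d), gives
$$\Phi(u_j',w_k)\le\langle(v_j^x,V_j^\lambda),w_k-u_j'\rangle+Cb_j,$$
$$\Phi(u_j'',w_k)\le\langle(V_j^x,v_j^\lambda),w_k-u_j''\rangle+Cb_j.$$
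Add (14) with $u=u_j'$ to the first inequality, and (14) with $u=u_j''$ to the second. Combine the results with weights $\rho_1/H$ and $N\rho_2/H$. In terms of
$$\Pi=R/H,\qquad d=Re,\qquad\chi=\Pi v+(I-\Pi)V,$$
we obtain, for $j\le k$,
$$E_k+\langle V_k,u_k-u_j-\Pi d_j\rangle-\langle\chi_j,u_k-u_j+d_k\rangle+\langle\Pi v_j,d_j\rangle\le Cb_j.$$
Let $\Gamma_k=\sum_j\pi_{kj}\langle\chi_j,u_k-u_j\rangle$. Averaging over $j$ gives
$$E+\langle V,HU-\Pi\bar d\rangle-\Gamma-\langle\bar\chi,d\rangle+\overline{\langle\Pi v,d\rangle}\le C\varepsilon.\tag{A.7}$$

*Step 3: $\Gamma$ is integrable.* The recursion for the weights and (A.6) give
$$D\Gamma=-\Gamma/H+\langle\bar\chi,V\rangle+O(a),\qquad\bar\chi=\Pi\bar v+(I-\Pi)U+O(\varepsilon).\tag{A.8}$$
Let $\Delta=\Gamma-H\langle\Pi\bar v,U\rangle-\frac H2\langle(I-\Pi)U,U\rangle$. By (A.5) and (A.8), the terms containing $V$ cancel in $D\Delta$, leaving
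$$D\Delta=-\Delta/H-\langle\Pi\tilde v,U\rangle+\tfrac12\langle(I-\Pi)U,U\rangle+O(\varepsilon).$$
So $|\Delta_{k+1}|\le(1-a_k/H)|\Delta_k|+a_k\phi_k$ for an integrable sequence $\phi$. Summing shows that $\Delta$ is integrable, and hence so is $\Gamma$.

*Step 4: A sum of squares.* Write $\phi\cong\phi'$ if $\phi-\phi'=D\Psi+O(\varepsilon)$ for some integrable $\Psi$. By (A.4) and (A.8),
$$\overline{\langle\Pi v,d\rangle}\cong\langle\Pi v,d\rangle,\qquad\Gamma\cong H\langle\bar\chi,V\rangle.$$
Substitute these relations and the formula for $\bar\chi$ into (A.7), and bound $E$ below by (13). We find an integrable $\Psi'$ with
$$\rho_1J^x+N\rho_2J^\lambda\le D\Psi'+C\varepsilon.\tag{A.9}$$
Here, on each block, with $p\in(0,1)$ the corresponding diagonal entry of $\Pi$,
$$J=\tfrac12\|v\|^2+\tfrac12\|e\|^2+p\langle\tilde v,e\rangle-(1-p)\langle U,e\rangle+\langle V,U-\bar v-p\bar e\rangle.$$

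Fix a block. The inner product of any two of $U,\bar v,\bar e$ is integrable. Apply $D$ to these products and use (A.5). All sequences involved are bounded, so the product rule holds up to $O(a)$. With $v^\circ=\bar v-\tilde v$, we obtain
$$\langle V,U\rangle\cong\|U\|^2,\qquad\langle V,\bar v\rangle\cong\langle U,v^\circ\rangle,\qquad\langle V,\bar e\rangle\cong\langle U,e-2\tilde e\rangle,$$
$$\langle\bar v,\tilde v\rangle\cong0,\qquad\langle\bar e,\tilde e\rangle\cong0,\qquad\langle\tilde v,\bar e\rangle+\langle\bar v,\tilde e\rangle\cong0.\tag{A.10}$$
In particular, $\|v\|^2\cong\|v^\circ\|^2$. Therefore
$$\begin{aligned}J&\cong\tfrac12\|v^\circ\|^2+\tfrac12\|e\|^2+p\langle\tilde v,e\rangle+\|U\|^2-\langle U,\ e+v^\circ-2p\tilde e\rangle\\&=\Big\|U-\frac{e+v^\circ}2+p\tilde e\Big\|^2+\Big\|\frac{e-v^\circ}2\Big\|^2+p(1-p)\|\tilde e\|^2\\&\qquad+p\big(\langle\tilde v,\bar e\rangle+\langle\bar v,\tilde e\rangle+\langle\bar e,\tilde e\rangle\big).\end{aligned}$$
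The last line is $\cong0$ by (A.10). Finally,
$$e-U=-\Big(U-\frac{e+v^\circ}2+p\tilde e\Big)+\frac{e-v^\circ}2+p\tilde e.$$
By the Cauchy–Schwarz inequality, $\|e-U\|^2$ is at most $2+\frac p{1-p}$ times the sum of the three square terms above. Adding the two blocks and using (A.9) gives $\|e-U\|^2\le D\Psi+C\varepsilon$ for an integrable $\Psi$. This is (24). ∎
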